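# The Round Complexity of Core-Stability in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared predictor is core-stable if no coalition holding a fraction $s$ of the agents can multiply all of its members' utilities by more than $1/s$. Chaudhury et al. (NeurIPS 2022) showed that such a predictor exists when the losses are convex, and proposed the protocol CoreFed to train it. We determine how closely *any* protocol can approach this guarantee in a given number of rounds.

For $n$ agents with convex losses on the simplex in $\mathbb R^d$ and utility margin $\varepsilon$, the best approximation factor attainable in $T$ rounds is, up to logarithmic factors,
$$\min\{1/\varepsilon,\ 1+n/T,\ 1+d/T^2\}.$$
In particular, every nontrivial constant factor takes $\tilde\Theta(\min\{n,\sqrt d\})$ rounds. The lower bound allows arbitrary messages of polynomial length, and it holds even when one predictor gives every agent zero loss. The matching protocols send one vector per agent per round.

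On general polytopes we find the exact constant. For small $\varepsilon$, one round of weighted averaging attains the factor $(n+1)/2$. Polynomially many further rounds do not improve it, even for logistic regression.

## 1 Introduction

Federated learning trains one predictor for agents whose data may differ widely, so it must decide whose loss to favor. Chaudhury, Li, Kang, Li and Mehta [1] treat this as a public decision and ask that it be *core-stable*. For convex losses, they prove that maximizing the product of the utilities achieves this. They also show that the guarantee cannot be strengthened: on the simplex with utilities $u_i(\theta)=\theta_i$, some agent gets at most a $1/n$ fraction of her best utility.

That example limits what exists when the agents disagree completely. A federated protocol faces a second limit, because it learns about the losses only through a few rounds of messages. Proportionality, which is the guarantee for coalitions of one agent, needs only one round: the server averages the agents' favorite predictors.

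This leads to our questions: *How much of core-stability can be secured in $T$ rounds? Do longer messages or more local computation help? Is the task easier when the agents have no real conflict?*

**Our Contribution.** We show that, to a protocol with few rounds, a federation in complete agreement can look like the example of complete disagreement.

- We prove that every $T$-round protocol on the simplex misses core-stability by a factor $\tilde\Omega(\min\{1/\varepsilon,n/T,d/T^2\})$. The bound assumes nothing about the form of the messages, and depends on their length only through its logarithm (Section 4.1).
- We give deterministic protocols that match this bound up to logarithmic factors for all $n$, $d$ and $T$. They reach the factor $1+\delta$ in $\tilde O(\min\{n,\sqrt d\})$ rounds, for any fixed $\delta>0$. No smoothness or Lipschitz condition is needed (Section 4.2).
- We show that the gain from $n$ to $n/T$ depends on the domain. For logistic regression over a polytope of dimension $\tilde O(n^2T^4)$, $T$ rounds are no better than one, including in the leading constant (Section 4.3).

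## 2 Related Work

**Fairness in Social Choice and Federated Learning.** Fain, Goel and Munagala [2] connect the core of budget division to Nash welfare. In federated learning, the closest work is [1], along with proportionally fair training [3] and the proportional veto core [4]. We know of no earlier round lower bound for core-stability that applies to arbitrary protocols.

**Interaction in Markets.** Our communication model is that of Dobzinski, Nisan and Oren [5]. For $m$ private goods and subadditive bidders, they approximate welfare within $\tilde O(Tm^{1/(T+1)})$ in $T$ rounds. Assadi [6], building on [7], proves a lower bound of $\Omega(m^{1/(2T+1)}/T)$. In that setting, logarithmically many rounds give a polylogarithmic factor. For a public decision, we show that polynomially many are needed.

**Rounds in Convex Optimization.** Arjevani and Shamir [8] prove multi-round lower bounds under a linear-span assumption. Without that assumption they treat one round, and they ask for bounds on more. Other multi-round bounds restrict the algorithm to oracle queries [9, 10]. These include a $\tilde\Omega(\sqrt d)$ bound for parallel queries, at an additive accuracy that vanishes with $d$ [9]. Braverman et al. [11] bound the total communication of convex feasibility. Our bounds hold for unrestricted protocols, and at multiplicative errors as large as $\tilde\Omega(d)$.

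**Techniques.** Our hard problem is a variant of pointer chasing on a tree [12, 13]. Hiding a pointer as an intersection of sets appears in [14], and hiding a special instance among decoys appears in [6, 7]. Our first protocol adapts online covering [15]. Our second adapts parallel solvers for positive linear programs [16, 17, 18]. Its new ingredient is to group constraints by their large coordinates and to cap the step size in two ways. This makes the costs of large and small coordinates add rather than multiply.

## 3 Core-Stability with Limited Communication

**Problem Setup.** There are $n\ge2$ agents and a public compact convex set $P\subseteq\mathbb R^d$ of predictors, with $d\ge 2$. Agent $i$ privately holds a continuous convex loss $L_i:P\to[0,1]$. Except in Section 4.3, $P$ is the simplex $\Delta=\{\theta\ge0:\sum_j\theta_j=1\}$.

**Utility Functions of the Agents.** Following [1], we fix a margin $\varepsilon\in(0,1]$ and set
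$$u_i(\theta)=1+\varepsilon-L_i(\theta).$$
In [1] the margin is below $10^{-5}$. Replacing $1+\varepsilon$ by the smaller value $(1+\varepsilon)\max_P L_i$ only strengthens our lower bounds.

**Definition 1 (Stability Factor).** For $\theta\in P$, let
$$\alpha(\theta)=\max_{\theta'\in P}\ \max_{\emptyset\ne S\subseteq[n]}\ \min_{i\in S}\ \frac{|S|}{n}\cdot\frac{u_i(\theta')}{u_i(\theta)}.$$

We always have $1\le\alpha(\theta)\le1+1/\varepsilon$, and core-stable predictors have $\alpha(\theta)=1$. This is the factor in the pseudo core-stability of [1], with no limit on the radius. Summing over $i\in S$ gives
$$\alpha(\theta)\le\psi(\theta):=\max_{\theta'\in P}\frac1n\sum_{i}\frac{u_i(\theta')}{u_i(\theta)}.$$
The inequality $\psi\le 1$ is the certificate of stability used in [1].

**Definition 2 (Protocol).** A $(T,B)$-protocol has $T\ge1$ rounds. In each round, all agents simultaneously publish messages of $B$ bits. A message may be any function of the sender's input, the earlier rounds and shared randomness. The server then computes an output $\hat\theta\in P$ from the transcript and the randomness. Local computation is unrestricted.

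The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$, $d$, $T$ and $B$.

### 3.1 Two Baselines

For $\theta,\theta'\in\Delta$, concavity and positivity give
$$\theta\ge t\theta'\text{ coordinatewise}\quad\Longrightarrow\quad u_i(\theta)\ge t\,u_i(\theta').\tag{1}$$
Hence the uniform predictor has $\psi\le d$, with no communication. Alternatively, each agent can send her favorite predictor, rounded up to multiples of $1/d$. The normalized sum of these vectors has $\psi\le2n$.

## 4 How Many Rounds Core-Stability Requires

We first prove the lower bound on the simplex, then match it, and finally turn to general domains. Complete proofs are in the appendices.

### 4.1 A Lower Bound for All Protocols

The hard instances come from the following *hidden path problem*. Let $G$ be a vector space over $\mathbb F_2$ with $D\ge2$ elements. Each agent $i$ has a public nonzero *shift* $s_i\in G$. Consider the tree whose nodes are the strings over $G$ of length at most $h$.

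A *table* $Z_i$ assigns to each node $v$ of depth less than $h$ a pair $Z_i(v)=\{c,c+s_i\}\subseteq G$. The table *accepts* a string $\omega$ if $\omega_k\in Z_i(\omega_{<k})$ at every position $k$. The accepted nodes thus form a complete binary tree.

To generate an input, draw a path $\sigma\in G^h$ uniformly. Given $\sigma$, draw the tables independently, each uniformly among those that accept $\sigma$. Agent $i$ sees only $Z_i$.

**Lemma 1.** *Let $\ell$ be an integer with $2^\ell\ge36n^4T^3BD^2$, and let $h=T\ell+1$. Suppose a $(T,B)$-protocol run on the tables outputs $q\in\mathbb R_{\ge0}^G$ with $\sum_cq(c)\le1$. Then $\mathbb E\,q(\sigma_h)\le4/D$.*

*Proof Sketch.* An agent has $2^\ell$ equally likely candidates for the next $\ell$ steps of $\sigma$. Her messages therefore say little about the subtree below the right candidate, and a round reveals only about $\ell$ steps. A change of measure makes the errors add over agents and rounds. See Appendix A.1.

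We turn a table into a convex loss. Label $hD$ coordinates of the simplex by pairs $(k,c)\in[h]\times G$. For $\omega\in G^h$, define
$$\varphi_{i,\omega}(\theta)=h\Big(\theta_{h,\omega_h}+\sum_{k=1}^h\theta_{k,\omega_k+s_i}\Big),\qquad L_i(\theta)=\max_{\omega\text{ accepted by }Z_i}\big(1-\varphi_{i,\omega}(\theta)\big)_+ .\tag{2}$$
This is a structured hinge loss with values in $[0,1]$.

**Theorem 1.** *Let $h=T\lceil\log_2(36n^6T^3B)\rceil+1$ and $\Gamma=\min\{n/h,\ d/h^2\}$. For every $(T,B)$-protocol on $\Delta$, there are convex losses with a common zero on which, with probability at least $9/10$,*
$$\alpha(\hat\theta)\ \ge\ \frac{1+\varepsilon}{(\sqrt\varepsilon+26/\sqrt\Gamma)^2}\ =\ \Omega\Big(\min\Big\{\frac1\varepsilon,\ \frac nh,\ \frac d{h^2}\Big\}\Big).$$

*Proof Sketch.* The predictor that spreads its mass along $\sigma$ has zero loss, because any other path accepted by $Z_i$ first differs from $\sigma$ by $s_i$. On the other hand, $1-L_i\le\varphi_{i,\sigma}$. For different shifts, these linear functions share only the coordinate $(h,\sigma_h)$, and by Lemma 1 the server cannot locate it. So the average of $1-L_i(\hat\theta)$ is $O(h/D)$. See Appendix A.2.

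**Implications.** The theorem applies to CoreFed and to any variant that uses local epochs, Hessians or compressed data summaries. With polylogarithmically many rounds, no such method beats the baselines of Section 3.1 by more than a polylogarithmic factor, when $\varepsilon$ is small.

### 4.2 Matching Protocols When Utility Functions are Concave

**Theorem 2.** *Let $0<\delta\le1/10$ and $\Lambda=\ln(2nd/\delta)$. For every $T$, there is a deterministic $(T,O(d\Lambda))$-protocol on $\Delta$ that guarantees*
$$\alpha(\hat\theta)\le\psi(\hat\theta)\le1+O(\delta)+(\Lambda/\delta)^{O(1)}\min\{n/T,\ d/T^2\}.$$
*This holds for arbitrary positive continuous concave utilities, and the implied constants are absolute.*

*Proof Sketch.* For the term $n/T$, we split the agents into groups of about $T$. Within a group, the agents take turns increasing a shared vector multiplicatively. The server averages the groups' results.

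For the term $d/T^2$, we write each utility as a minimum of linear functions. Each agent raises her weights on the functions whose current value is too low, and the server answers with a softmax of the weighted sum. Fix $k\approx T$. We group the functions by the coordinates that carry more than a $1/k$ share of their coefficients. There are only $e^{\tilde O(k)}$ groups, so multiplicative updates handle them in $\tilde O(k)$ rounds. Adding $1/k^2$ to every coordinate of the predictor makes the remaining coefficients small enough to handle in another $\tilde O(k)$ rounds. This addition costs a factor $1+d/k^2$. See Appendix B.

**Tightness of the Bounds.** Theorems 1 and 2, together with $1\le\alpha\le1+1/\varepsilon$, give the following.

**Corollary 1.** *Let $Cd\log(nd)\le B\le(nd)^{O(1)}$ for a sufficiently large constant $C$. The best factor that a $(T,B)$-protocol on $\Delta$ can guarantee with probability $2/3$ is*
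$$\tilde\Theta\big(\min\{1/\varepsilon,\ 1+n/T,\ 1+d/T^2\}\big).$$
*For fixed $\varepsilon$ and any fixed target factor in $(1,1+1/\varepsilon)$, the number of rounds necessary and sufficient is $\tilde\Theta(\min\{n,\sqrt d\})$. In this second statement, $C$ may depend on the target.*

### 4.3 Core-Stability in Classification with Logistic Regression

We now allow any public polytope $P$. For $\alpha\ge 1$, set
$$w_j(\alpha)=\Big(\frac{j(1+\varepsilon)}{n\alpha}-\varepsilon\Big)_+ .$$
The sum $\sum_{j=1}^nw_j(\alpha)$ is at least $1$ at $\alpha=1$, and it decreases continuously and strictly until it reaches $0$. Let $\alpha_n$ be the point where it equals $1$. When $\varepsilon\le 2/(n(n-1))$,
$$\alpha_n=\frac{n+1}{2}\cdot\frac{1+\varepsilon}{1+n\varepsilon}.$$

**Theorem 3.** *Let $0<\delta<1/2$.*

*(a) On every $P$, a deterministic $(1,O(d\log(d/\delta)))$-protocol guarantees $\alpha(\hat\theta)\le\alpha_n/(1-\delta)$.*

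*(b) For all $T$ and $B$, there is a polytope $P$ in dimension $O(\delta^{-2}n^2T^4\log^5(nTB/\delta))$ with the following property. For every $(T,B)$-protocol, there is an instance on which $\alpha(\hat\theta)\ge(1-2\delta)\alpha_n$ with probability at least $9/10$. Each $L_i$ in this instance is a positive multiple of an empirical logistic loss.*

*Proof Sketch.* For (a), average the favorite predictors with weights $w_j(\alpha_n)$. For (b), let $P$ be a low-dimensional projection of the set of distributions over paths. Each node accepted by an agent contributes one training example, which penalizes the mass leaving her tree there. Any path other than $\sigma$ is penalized by all agents but at most one. Hence $\sum_i(1-L_i(\hat\theta))\le1+\delta$. Up to $\delta$, this is the constraint in the tightness example of [1]. See Appendix C.

**Implications.** The theorem separates the two convex applications in [1]. In linear regression, each agent can send her whole loss in one round, using $O(d^2)$ numbers. In logistic regression with fixed $n$, $\varepsilon$ and $\delta$, improving on one round takes $\tilde\Omega(d^{1/4})$ rounds at any polynomial message length.

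Our instances have no regularizer, and their datasets have size exponential in $T$. As in the treatment of logistic regression in [1], we normalize by a bound on the agent's whole loss, rather than on the loss of each example.

## 5 Conclusion

Proportionality takes one round, while approximate core-stability on the simplex takes $\tilde\Theta(\min\{n,\sqrt d\})$ rounds. We have determined the whole trade-off between these two points up to logarithmic factors. Two questions remain open. Our protocols use unrestricted local computation, and we do not know whether polynomial time gives the same trade-off. We also do not know the optimal dependence on $d$ for general convex domains.

## A Missing Proofs from Section 4.1

### A.1 Proof of Lemma 1

Fix the shared randomness, and let $\pi_t$ be the transcript of the first $t$ rounds. For a transcript $\pi$, let $R_i(\pi)$ be the set of tables with which agent $i$ sends each of her messages in $\pi$, given the preceding rounds of $\pi$.

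For a node $v$, let $p_i(\pi\mid v)$ be the probability that a uniform table accepting $v$ lies in $R_i(\pi)$. If the tables are independent and $Z_i$ is uniform among those accepting $v_i$, then $\pi$ has probability $\prod_ip_i(\pi\mid v_i)$.

Define the events
$$E_{i,t}=\big\{p_i(\pi_t\mid\sigma)>(1+1/n)\,p_i(\pi_t\mid\sigma_{\le t\ell})\big\},\qquad E_t=\bigcup_iE_{i,t}.$$
Note that $E_0$ is empty. We claim that, for $1\le t\le T$,
$$\Pr[E_{i,t}\setminus E_{t-1}]\le e(n+1)\sqrt{TB/2^\ell}.\tag{3}$$

*Step 1: changing the measure.* Let $W$ consist of $\pi_{t-1}$ and agent $i$'s message in round $t$. The set $R_i(\pi_t)$ depends only on $W$, so we write $R_i(W)$ and $p_i(W\mid\cdot)$. Both $E_{i,t}$ and $E_{t-1}$ are determined by $(\sigma,W)$.

Let $v=\sigma_{\le(t-1)\ell}$. Let $Q$ be the modified input distribution in which $Z_i$ is conditioned to accept $\sigma$, but the other tables are only conditioned to accept $v$. For $(\sigma,W)$ outside $E_{t-1}$,
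$$\Pr[\sigma,W]=D^{-h}p_i(W\mid\sigma)\prod_{j\ne i}p_j(\pi_{t-1}\mid\sigma)\le e\,D^{-h}p_i(W\mid\sigma)\prod_{j\ne i}p_j(\pi_{t-1}\mid v)=e\,Q[\sigma,W].$$
It therefore suffices to show that $Q[E_{i,t}]\le(n+1)\sqrt{TB/2^\ell}$.

*Step 2: isolating one agent.* Work under $Q$, and condition on $v$ and on the tables of all agents $j\ne i$. Then $(\sigma,Z_i)$ is uniform among the pairs in which $\sigma$ extends $v$ and $Z_i$ accepts $\sigma$. Equivalently, $Z_i$ is uniform among the tables accepting $v$, and $\sigma$ continues from $v$ by fair coin flips in her binary tree.

Put $V=\sigma_{\le t\ell}$. Given $V$, the table $Z_i$ is uniform among those accepting $V$, because each such table accepts equally many extensions of $V$.

Now $W$ is a function of $Z_i$. It is determined by her own messages, so it takes at most $2^{TB}$ values. Each value $w$ in its range has preimage exactly $R_i(w)$, because the other tables are consistent with $w$. Thus, under the conditioning,
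$$Q[W=w\mid\sigma]=p_i(w\mid\sigma),\qquad Q[W=w\mid V]=p_i(w\mid V).\tag{4}$$

*Step 3: bounding the information.* Let $X$ be the part of $Z_i$ at depths less than $t\ell$. For a node $z$ of depth $t\ell$, let $Z^z$ be the part of $Z_i$ on the subtree rooted at $z$. Put $\sigma'=\sigma_{>t\ell}$. The description in Step 2 gives three facts:

- Given $X$, the subtables $Z^z$ are mutually independent.
- Given $X$, the node $V$ is independent of $Z_i$, and is uniform among the $2^\ell$ accepted descendants of $v$ at depth $t\ell$.
- The suffix $\sigma'$ is independent of $(X,V)$. Given $(X,V,Z^V)$, it is independent of $W$.

The third fact gives
$$I(W;\sigma'\mid V)\le I(W;\sigma'\mid X,V)\le I(W;Z^V\mid X,V).$$
Fix a value $x$ of $X$. By the second fact, the last quantity conditioned on $X=x$ equals $2^{-\ell}\sum_zI(W;Z^z\mid X=x)$, summed over the $2^\ell$ candidates for $V$. By the first fact, this sum is at most $H(W\mid X=x)\le TB$. Hence $I(W;\sigma'\mid V)\le TB/2^\ell$.

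Let $Q'$ be the law of $(\sigma,W)$ obtained by resampling $W$ given $V$ alone. By Pinsker's inequality, $Q$ and $Q'$ are within total variation distance $\sqrt{TB/2^\ell}$. By (4) and the definition of $E_{i,t}$, we have $Q'[E_{i,t}]\le\frac n{n+1}Q[E_{i,t}]$. So $Q[E_{i,t}]\le(n+1)\sqrt{TB/2^\ell}$. Averaging over the conditioning proves (3).

*Step 4: the last symbol.* Consider the first round $t$ at which $E_t$ occurs. By (3),
$$\Pr[E_T]\le6n^2T\sqrt{TB/2^\ell}\le1/D.$$
Outside $E_T$,
$$\Pr[\sigma,\pi_T]\le e\,D^{-h}\prod_ip_i(\pi_T\mid\sigma_{\le h-1}).$$
The right side is $e$ times a probability distribution under which $\sigma_h$ is uniform and independent of $\pi_T$. Since $q$ is a function of $\pi_T$, we get $\mathbb E\,q(\sigma_h)\le e/D+1/D\le4/D$. ∎

### A.2 Proof of Theorem 1

If $\min\{n,d/h\}<2$, the claimed bound is less than $1$ and there is nothing to prove. Otherwise let $D$ be the largest power of two that is at most $\min\{n,d/h\}$. Then $D/h\ge\Gamma/2$. Since $D\le n$, Lemma 1 applies with the stated $h$.

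Distribute the $D-1$ nonzero shifts evenly among the agents. Each is used at most $\lceil n/(D-1)\rceil\le4n/D$ times. Give the agents the losses (2). Each loss is a function of its owner's table, so a protocol on the losses is also a protocol on the tables.

*A common zero.* Let $\theta^\sigma$ put mass $1/h$ on each coordinate $(k,\sigma_k)$. Let $\omega\in G^h$ be accepted by $Z_i$. If $\omega=\sigma$, the first term in (2) gives $\varphi_{i,\omega}(\theta^\sigma)\ge1$. Otherwise, let $k$ be the first position where the two paths differ. Both $\omega_k$ and $\sigma_k$ lie in $Z_i(\sigma_{<k})$, so $\omega_k+s_i=\sigma_k$. Again $\varphi_{i,\omega}(\theta^\sigma)\ge1$. Thus $L_i(\theta^\sigma)=0$ for all $i$.

*The output.* Every table accepts $\sigma$, so
$$\frac1n\sum_i\big(1-L_i(\hat\theta)\big)\le\frac1n\sum_i\varphi_{i,\sigma}(\hat\theta)\le h\,\hat\theta_{h,\sigma_h}+\frac{4h}D.$$
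By Lemma 1 with $q(c)=\hat\theta_{h,c}$, the right side has expectation at most $8h/D\le16/\Gamma$. By Markov's inequality, the left side is at most $\mu:=160/\Gamma$ with probability at least $9/10$. By averaging, this also holds for some fixed input.

*The coalition.* On this event, put $z=2\mu+\sqrt{\mu\varepsilon}$ and $S=\{i:1-L_i(\hat\theta)\le z\}$. Then
$$\frac{|S|}n\ge1-\frac\mu z=\frac{\sqrt\varepsilon+\sqrt\mu}{\sqrt\varepsilon+2\sqrt\mu}.$$
Each $i\in S$ has $u_i(\theta^\sigma)=1+\varepsilon$ and
$$u_i(\hat\theta)\le\varepsilon+z\le(\sqrt\varepsilon+\sqrt\mu)(\sqrt\varepsilon+2\sqrt\mu).$$
Hence $\alpha(\hat\theta)\ge(1+\varepsilon)/(\sqrt\varepsilon+2\sqrt\mu)^2$. Finally, $2\sqrt\mu\le26/\sqrt\Gamma$. ∎

## B Missing Proofs from Section 4.2

Extend $u_i$ to $\mathbb R^d_{\ge0}$ by $U_i(x)=\|x\|_1u_i(x/\|x\|_1)$, with $U_i(0)=0$. This function is concave, homogeneous of degree one and nondecreasing.

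Call $a$ a *majorant* of $U_i$ if $\langle a,y\rangle\ge U_i(y)$ for all $y\ge0$. Majorants are nonnegative. At each $x>0$, any supergradient is a majorant that is *tight*, meaning $\langle a,x\rangle=U_i(x)$. Rescaling a utility does not change $\psi$, so each agent normalizes $U_i(\mathbf 1)=1$.

We give one protocol for each term of the minimum in Theorem 2. The theorem follows by running the one with the better bound.

### B.1 The Bound in Terms of $n/T$

Let $K=\lceil\delta^{-2}\ln d\rceil$, and consider a group of $g\le n$ agents. Put $m=\lceil de^{2\delta K}\rceil$ and $\tau=\delta/(gm)$.

**Algorithm 1.** Start with $x=\mathbf 1/d$ and make $K$ passes. In each pass, every agent $i$ of the group takes one round, in which she does the following.

1. She repeats this step $m$ times: set $\theta=x/\|x\|_1$, choose a majorant $a$ tight at $\theta$, and multiply each $x_j$ by $1+\tau a_j/u_i(\theta)$.
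2. She rounds each $x_j$ up to an integer power of $e^{\delta^2/g}$ and publishes $x$.

Let $\theta^r$ be the normalized vector at the end of pass $r$. The group's result is $\bar\theta=\frac1K\sum_r\theta^r$.

*Analysis.* The vector $x$ never decreases. A local step multiplies $\|x\|_1$ by $1+\tau$, so a pass multiplies it by at most $e^{\delta+\delta^2}$. Thus $1/d\le x_j\le e^{2\delta K}$ throughout, and $O(d\Lambda)$ bits suffice for a message. Since $\langle a,\theta\rangle=u_i(\theta)$, we also have $\tau a_j/u_i(\theta)\le\tau/\theta_j\le\delta$.

Fix $\theta'\in\Delta$ and let $F=\sum_j\theta'_j\ln x_j$. The total increase of $F$ is at most
$$\ln d+K(\delta+\delta^2)\le K\delta e^{2\delta}.$$
During pass $r$ we have $\theta^r\ge e^{-2\delta}\theta$. We use (1) and the inequality $\ln(1+z)\ge e^{-\delta}z$ on $[0,\delta]$. A local step of agent $i$ then increases $F$ by at least
$$e^{-\delta}\tau\frac{\langle a,\theta'\rangle}{u_i(\theta)}\ge e^{-3\delta}\tau\frac{u_i(\theta')}{u_i(\theta^r)}.$$
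Rounding does not decrease $F$. Summing over all steps and using the convexity of $1/u_i$ gives
$$\frac1g\sum_i\frac{u_i(\theta')}{u_i(\bar\theta)}\le\frac1{gK}\sum_{i,r}\frac{u_i(\theta')}{u_i(\theta^r)}\le e^{5\delta}.$$

If $T\ge K$, split the agents into $N\le1+2Kn/T$ groups of size at most $\lfloor T/K\rfloor$. Run the groups in parallel and output the average of their results. By (1), $\psi(\hat\theta)\le e^{5\delta}N$. If $T<K$, the one-round baseline gives $\psi\le2n\le2Kn/T$. ∎

### B.2 The Bound in Terms of $d/T^2$

Set
$$\eta=\Lambda/\delta,\qquad \kappa=\frac{\delta}{4\eta},\qquad \beta=\frac\eta T,\qquad K'=\frac{100\eta^3}{\delta^2}.$$
If $T<K'$, the uniform predictor gives $\psi\le d\le K'^2d/T^2$. Otherwise let $k=\min\{\lfloor T/K'\rfloor,\lfloor d/\delta\rfloor\}$. Note that $\Lambda>4$, $\beta\le\delta/2$ and $k\le e^\Lambda/4$.

*Classes of majorants.* Let $A_i$ be the set of majorants of $U_i$ with $\|a\|_1\le2k^2$. Each satisfies $\|a\|_1\ge U_i(\mathbf 1)=1$. If $x\in\Delta+\mathbf 1/k^2$, then $U_i(x)\le2$, so any majorant tight at $x$ lies in $A_i$. For such $x$,
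$$U_i(x)=\min_{a\in A_i}\langle a,x\rangle.\tag{5}$$

Call coordinate $j$ *heavy* in $a$ if $a_j>\|a\|_1/k$. Partition $A_i$ into *classes* according to the set
$$\{(j,\lfloor\log_2a_j\rfloor):j\text{ is heavy in }a\}.$$
There are fewer than $k$ heavy coordinates. Their values lie in $(1/k,2k^2]$, which allows at most $3k$ exponents. So the number of classes is $N_i\le(4dk)^k\le e^{2k\Lambda}$.

**Algorithm 2.** Agent $i$ keeps a weight $y_C$ for each of her classes, their sum $Y_i$, and a vector $b_i$. Initially $y_C=1/(2nk^2N_i)$ and $b_i=\sum_Cy_Ca_C$, for arbitrary $a_C\in C$. Round $t=1,\dots,T$ proceeds as follows.

1. Each agent publishes $b_i$, rounded down to multiples of $\delta/(n\eta)$. Let $\tilde b$ be the sum of these messages. Define $\theta^t\in\Delta$ by $\theta^t_j\propto\exp(\eta\tilde b_j)$, and put $x^t=\theta^t+\mathbf 1/k^2$.
2. Agent $i$ calls a class $C$ *unsatisfied* if some $a_C\in C$ has $\langle a_C,x^t\rangle<1/(nY_i)$, and she picks one such $a_C$. Let $Y_i'$ be the total weight of her unsatisfied classes.
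3. If $Y_i'>0$, she sets
$$\gamma_i=\kappa\min\Big\{\frac1{4\eta},\ \frac{Y_i}{kY'_i}\Big\}.$$
For each unsatisfied $C$, she adds $\gamma_iy_Ca_C$ to $b_i$ and then multiplies $y_C$ by $1+\gamma_i$.
4. She multiplies $b_i$ and all her weights by $1-\beta$.

The output is $\hat\theta=\bar x/(1+d/k^2)$, where $\bar x=\frac1T\sum_tx^t$.

*Notation and an invariant.* Let $b=\sum_ib_i$. A superscript $t$ on $b$ or $Y_i$ denotes its value at the start of round $t$. Let $r_i^t$ be the relative increase of $Y_i$ in step 3, so that $r_i^t\le\kappa/k\le\delta$.

At all times, class $C$ contributes to $b_i$ a nonnegative combination of its members, with coefficients summing to $y_C$. Therefore
$$\langle b_i,y\rangle\ge Y_iU_i(y)\ \text{ for all }y\ge0,\qquad\text{and so}\qquad Y_i\le d\|b\|_\infty.\tag{6}$$

**Lemma 2.** *We have $\|b^t\|_\infty\le4\eta$ for all $t\le T+1$. Moreover,*
$$\frac1T\sum_{t\le T}\|b^t\|_\infty\le1+13\delta,\qquad \sum_{t\le T}\ln(1+r_i^t)\le2\eta\quad\text{for all }i.$$

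*Proof.* Let $\Phi(b)=\eta^{-1}\ln\sum_je^{\eta b_j}$. This function is convex, and $\|b\|_\infty\le\Phi(b)\le\|b\|_\infty+\delta$ for $b\ge0$. Initially $\|b^1\|_\infty\le1$, so $\Phi(b^1)\le2\le\delta\eta$. Assume inductively that $\|b^s\|_\infty\le4\eta$ for all $s\le t$.

Let $f$ be the total vector added to $b$ in step 3 of a round $s\le t$. Fix a coordinate $j$ and split $f_j$ into two parts.

- Suppose $j$ is heavy in $C$. Then the members of $C$ agree at $j$ within a factor $2$. So $y_C(a_C)_j$ is at most twice the current contribution of $C$ to coordinate $j$ of $b$. In total, these classes add at most $2\|b^s\|_\infty\kappa/(4\eta)\le2\kappa$.
- Otherwise, $(a_C)_j\le\|a_C\|_1/k\le k\langle a_C,x^s\rangle\le k/(nY_i^s)$. In total, these classes add at most $\sum_ikr_i^s/n\le\kappa$.

Thus $\eta\|f\|_\infty\le\delta$. Rounding lowers each coordinate of $\eta b^s$ by at most $\delta$, so $\nabla\Phi(b^s)\le e^\delta\theta^s\le e^\delta x^s$. Using $e^z-1\le e^\delta z$ on $[0,\delta]$, we get
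$$\Phi(b^s+f)-\Phi(b^s)\le e^{2\delta}\langle x^s,f\rangle\le\frac{e^{2\delta}}n\sum_ir_i^s\le\frac{e^{3\delta}}n\sum_i\ln(1+r^s_i).$$
By convexity and $\Phi(0)\le\delta$, step 4 then gives
$$\Phi(b^{s+1})\le(1-\beta)\Phi(b^s)+\beta\delta+\frac{e^{3\delta}}n\sum_i\ln(1+r_i^s).\tag{7}$$

The bound on $f$ shows that $\|b^{t+1}\|_\infty\le5\eta$. By (6), $Y_i^{t+1}/Y_i^1\le10nk^2d\eta\le e^{4\Lambda}$. Hence
$$\sum_{s\le t}\ln(1+r_i^s)=\ln\frac{Y_i^{t+1}}{Y_i^1}+t\ln\frac1{1-\beta}\le(4\delta+e^\delta)\eta\le2\eta.$$
Summing (7) over $s\le t$ now yields
$$\Phi(b^{t+1})+\beta\sum_{s\le t}\Phi(b^s)\le(2\delta+4\delta e^{3\delta}+e^{4\delta})\eta\le(1+13\delta)\eta.$$
This gives $\|b^{t+1}\|_\infty\le4\eta$ and completes the induction. At $t=T$ it also gives the bound on the average, because $\beta=\eta/T$. ∎

In particular, each message has $O(d\Lambda)$ bits.

**Lemma 3.** *Every class is unsatisfied in at most $\delta T$ rounds.*

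*Proof.* Fix a class $C$ of agent $i$. In a round where $C$ is unsatisfied, either $r_i^t=\kappa/k$ or $\gamma_i=\kappa/(4\eta)$.

By Lemma 2, the first case occurs at most $2\eta/\ln(1+\kappa/k)\le4k\eta/\kappa$ times.

For the second case, track the share $y_C/Y_i$. It starts at $1/N_i$, never exceeds $1$, and is unchanged by step 4. Step 3 divides it by $1+r_i^t$, and also multiplies it by $1+\gamma_i$ when $C$ is unsatisfied. So the second case occurs at most
$$\frac{\ln N_i+2\eta}{\ln(1+\kappa/(4\eta))}\le\frac{8\eta(2k\Lambda+2\eta)}\kappa\le\frac{18k\eta^2}\kappa$$
times. The total is at most $25k\eta^2/\kappa=\delta kK'\le\delta T$. ∎

*Completing the proof.* Let $\bar Y_i=\frac1T\sum_{t\le T}Y_i^t$. Take $a\in A_i$, and let $\mathcal T$ be the set of rounds in which its class is not unsatisfied. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\langle a,\bar x\rangle\ge\frac1T\sum_{t\in\mathcal T}\frac1{nY_i^t}\ge\frac{(1-\delta)^2}{n\bar Y_i}.$$
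By (5), the same lower bound holds for $U_i(\bar x)$. For any $\theta'\in\Delta$, (6) and Lemma 2 give
$$\frac1n\sum_i\frac{u_i(\theta')}{U_i(\bar x)}\le\frac{\sum_i\bar Y_iu_i(\theta')}{(1-\delta)^2}\le\frac{\frac1T\sum_t\langle b^t,\theta'\rangle}{(1-\delta)^2}\le\frac{1+13\delta}{(1-\delta)^2}.$$
Thus $\psi(\hat\theta)\le(1+O(\delta))(1+d/k^2)$. The choice of $k$ gives $d/k^2\le\delta+4K'^2d/T^2$, which completes the proof of Theorem 2. ∎

## C Missing Proofs from Section 4.3

Write $x_i=1-L_i$ and $w_j=w_j(\alpha_n)$. Each $x_i$ is concave with values in $[0,1]$, and $\sum_jw_j=1$.

### C.1 Proof of Theorem 3(a)

By John's theorem [19], there are affine coordinates on the affine hull of $P$ in which $P$ contains the unit ball and lies in the concentric ball of radius $d$.

Let $\theta_j^*$ maximize $x_j$, with value $X_j$. The set $(1-\delta)\theta_j^*+\delta P$ contains a ball of radius $\delta$, and hence a point $\theta_j$ of the grid of mesh $\delta/d$. Agent $j$ sends this point, using $O(d\log(d/\delta))$ bits. By concavity, $x_j(\theta_j)\ge(1-\delta)X_j$.

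The server outputs $\hat\theta=\sum_jw_j\theta_j$. For every $\theta'\in P$,
$$\frac{u_j(\theta')}{u_j(\hat\theta)}\le\frac{\varepsilon+X_j}{(1-\delta)(\varepsilon+w_jX_j)}\le\frac{1+\varepsilon}{(1-\delta)(\varepsilon+w_j)}\le\frac{n\alpha_n}{(1-\delta)j}.$$
Every coalition $S$ contains an index $j\ge|S|$. So $\alpha(\hat\theta)\le\alpha_n/(1-\delta)$. ∎

### C.2 Proof of Theorem 3(b)

Use the hidden path problem with distinct shifts. Let $D$ be the least power of two that is at least $120n/\delta$, and take the least $\ell$ allowed by Lemma 1. Then $h=O(T\log(nTB/\delta))$. Set $\tau=\delta/(6nh)$ and $\zeta=\delta/(3n)$.

*The domain.* Take orthonormal vectors $e_v$ indexed by the nodes. For a path $\omega\in G^h$, let $\chi_\omega=\sum_{k=0}^he_{\omega_{\le k}}$. For a node $v$ of depth less than $h$ and a pair $A=\{c,c'\}\subseteq G$, let $f_{v,A}=e_v-e_{vc}-e_{vc'}$. The product $\langle f_{v,A},\chi_\omega\rangle$ is $1$ if $\omega$ passes through $v$ and its next symbol is outside $A$. Otherwise it is $0$.

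We use the Johnson–Lindenstrauss lemma [20] in its inner-product form. For any $N$ vectors and $0<\xi<1$, some linear map $J$ into dimension $O(\xi^{-2}\log N)$ satisfies
$$|\langle Jy,Jy'\rangle-\langle y,y'\rangle|\le\xi\|y\|_2\|y'\|_2$$
for all pairs $y,y'$ among them.

Here $\log N=O(h\log D)$, $\|\chi_\omega\|_2^2=h+1$ and $\|f_{v,A}\|_2^2=3$. So dimension $O(h^2\tau^{-2}\log D)$ suffices to preserve all the products above within $\tau$. This is the dimension claimed. Let
$$P=\operatorname{conv}\{(J\chi_\omega,1):\omega\in G^h\}.$$
It does not depend on the tables.

*The losses.* For each node $v$ of depth less than $h$ accepted by $Z_i$, define the linear function
$$z_{i,v}(\theta)=\big\langle(Jf_{v,Z_i(v)},-\tau),\theta\big\rangle.$$
There are $2^h-1$ such nodes. With $M=2^h/\zeta$, set
$$L_i(\theta)=\frac1{(1+\zeta)M}\sum_v\ln\big(1+e^{Mz_{i,v}(\theta)}\big).$$
This is a multiple of an empirical logistic loss, with one example per node.

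Let $H_i=\sum_v(z_{i,v})_+$. Since $z_+\le\ln(1+e^z)\le z_++1$,
$$\frac{H_i}{1+\zeta}\le L_i\le\frac{H_i+\zeta}{1+\zeta}.\tag{8}$$

Write $\theta\in P$ as the mean of $(J\chi_\omega,1)$ under a distribution $p$ on paths. Let $\lambda_{i,v}$ be the probability under $p$ that a path passes through $v$ and its next symbol is outside $Z_i(v)$. Then
$$\lambda_{i,v}-2\tau\le z_{i,v}(\theta)\le\lambda_{i,v}.\tag{9}$$
A path leaves agent $i$'s accepted tree at most once, so $H_i\le\sum_v\lambda_{i,v}\le1$. By (8), $L_i$ takes values in $[0,1]$. At $\theta^\sigma=(J\chi_\sigma,1)$ we have $H_i=0$, so $x_i(\theta^\sigma)\ge1-\delta$ for all $i$.

*The output.* Choose a distribution $p$ representing $\hat\theta$, as a function of the transcript and the shared randomness. Apply Lemma 1 with $q$ the law of $\omega_h$ under $p$. This gives $\mathbb E\,p(\sigma)\le4/D$. Hence $np(\sigma)\le\delta/3$ with probability at least $9/10$. By averaging, the same holds for some fixed input.

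Suppose $\omega\ne\sigma$ first differs from $\sigma$ at position $k$. We have $Z_i(\sigma_{<k})=\{\sigma_k,\sigma_k+s_i\}$, and the shifts are distinct. So $\omega_k\notin Z_i(\sigma_{<k})$ for at least $n-1$ agents. Summing (9) over all agents and over the nodes $\sigma_{<k}$ gives
$$\sum_iH_i(\hat\theta)\ge(n-1)(1-p(\sigma))-2nh\tau.$$
By (8), $x_i\le1-H_i+\zeta$. Therefore, on the event above,
$$\sum_ix_i(\hat\theta)\le1+np(\sigma)+2nh\tau+n\zeta\le1+\delta.$$

*The coalition.* Order the agents so that $x_1(\hat\theta)\le\dots\le x_n(\hat\theta)$. Since $\sum_jw_j=1$, some $j$ with $w_j>0$ satisfies $x_j(\hat\theta)\le(1+\delta)w_j$. Every $i\le j$ then has
$$u_i(\hat\theta)\le(1+\delta)(\varepsilon+w_j)=\frac{(1+\delta)j(1+\varepsilon)}{n\alpha_n},\qquad u_i(\theta^\sigma)\ge(1-\delta)(1+\varepsilon).$$
The coalition $\{1,\dots,j\}$ shows that
$$\alpha(\hat\theta)\ge\frac{1-\delta}{1+\delta}\,\alpha_n\ge(1-2\delta)\alpha_n.\qquad ∎$$
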